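# A short convergence proof for the Hooke and Jeeves—CARTopt hybrid method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the nonsmooth convergence theorem of Robertson, Price and Reale for their Hooke and Jeeves—CARTopt method. As in their theorem, the objective need only be lower semi-continuous and bounded below. No convergence result for CARTopt is quoted. Instead, the expected improvements offered by the random samples are shown to have a finite sum, and Fatou's lemma then treats all cluster points at once. The proof requires CARTopt to sample uniformly from regions of bounded volume which contain a ball of fixed radius about the current iterate. The volume bound is automatic for bound constrained CARTopt. For unconstrained CARTopt it holds almost surely if the samples remain bounded. An example shows that the theorem can fail if either the fixed radius or the volume bound is dropped.

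**keywords:** CARTopt, direct search, essential local minimizer, expected improvement, Hooke and Jeeves, nonsmooth.

## 1 Introduction

Consider the search for a local solution of

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is lower semi-continuous, and hence Borel measurable. Uniform sampling cannot detect a set of measure zero, so such sets are disregarded when defining a solution. Throughout, $B(z,r)$ is the open Euclidean ball with center $z$ and radius $r$, $|A|$ is the Lebesgue measure of a set $A$, and $[s]_+=\max\{s,0\}$.

**Definition 1. (Essential local minimizer).** *We call $z$ an essential local minimizer of $f$ if, for some $r>0$, we have $f(y)\ge f(z)$ for almost every $y\in B(z,r)$.*

Robertson, Price and Reale [13] address (1) by alternating a Hooke and Jeeves search [5], modified to permit uphill moves, with the random search CARTopt [12, 14]. Their method builds on [9, 10]. Its main convergence result is Theorem 9 of [13]. This says that, unless the grid search runs off to infinity, the points from which CARTopt is called almost surely stop or cluster only at essential local minimizers. The proof there bounds each run of consecutive uphill moves and splits into cases according to the behavior of an upper bound on $f$. For the probabilistic part it appeals twice to a separate convergence theorem for CARTopt.

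Related results are usually proved by showing that certain target sets are eventually sampled, as in Solis and Wets [15]. Audet, Bouchet and Bourdin [1, 2] show that their trial points are dense near a limit point, and then use piecewise continuity of $f$. Greenstein and Hallak [4] apply a Borel–Cantelli argument to a countable dense set of directions, obtaining directional stationarity for locally Lipschitz, directionally differentiable objectives. Density is not enough for (1), because the lower points may form a nowhere dense set of positive measure.

The proof given here has three short steps.

1. The total descent made during a run is bounded.
2. Hence the expected improvement available near the current iterate tends to zero.
3. By Fatou's lemma, none is available at a cluster point.

No target sets, countable dense families or Borel–Cantelli lemma are needed, and one argument covers both a final iterate and a cluster point.

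The ingredients are familiar. Expected improvement is used in Bayesian optimization [6], and summing expected decreases is standard in stochastic approximation [11]. Semi-continuous optimality functions are central to Polak's convergence theory [8]. For random search, Ombach and Tarłowski [7] use Lyapunov functions to obtain global convergence on continuous objectives, and Glasmachers [3] combines progress estimates with semi-continuity conditions. The contribution here is their use to prove the theorem of [13] directly.

The statement in [13] lists assumptions on $f$ only, and the details of CARTopt are left to other papers. We state the sampling properties we use as explicit conditions: uniform sampling, a fixed minimum radius, and bounded volume. The last is automatic for bound constrained CARTopt. For unconstrained CARTopt we deduce it from boundedness of the samples. That restriction is absent from the printed theorem, but some restriction is needed for the method as described in [13].

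Sections 2–4 describe the algorithm, its uphill moves and its random phase. The theorem is proved in Section 5. Section 6 shows what goes wrong without the sampling conditions, and Section 7 concludes.

## 2 The Algorithm

The method of [13] searches over grids

$$\mathcal G_m=\mathcal O_m+h_mH_m\mathbb Z^n,$$

where $h_m>0$ and $H_m$ is an orthogonal matrix. It maintains an iterate $x_k$, a velocity $v_k$, and an upper bound $\mathcal U_k$ on acceptable function values, called the lid. We write $f_k=f(x_k)$. Figure 1 restates the method, with $\theta$ a fixed positive integer. Stopping rules are switched off, as they are in the analysis of [13].

> **Initialize.** Choose $h_0>0$ and $x_0$ with $f_0$ finite. Put $k=m=0$, $v_0=0$, $H_0=I$, $\mathcal O_0=x_0$ and $\mathcal U_0=f_0$.
>
> 1. **Explore.** A coordinate search about $x_k+v_k$ gives $E_k\in h_mH_m\{-1,0,1\}^n$. Put $y_k=x_k+v_k+E_k$.
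> 2. **Lid.** Compute $\mathcal U_{k+1}$ from (2) below.
> 3. **Move.** If $f(y_k)<\mathcal U_{k+1}$, put $x_{k+1}=y_k$ and $v_{k+1}=\theta(v_k+E_k)$, increment $k$ and go to Step 1.
> 4. **Restart.** If $v_k\ne0$, put $x_{k+1}=x_k$ and $v_{k+1}=0$, increment $k$ and go to Step 1.
> 5. **Call.** Put $z_m=x_k$ and call CARTopt. The call either runs forever or returns $x_{k+1}$ with $f_{k+1}<f_k$.
> 6. **New grid.** Put $\mathcal O_{m+1}=x_{k+1}$ and $v_{k+1}=0$. Choose $H_{m+1}$ and $0<h_{m+1}\le h_m$. Increment $k$ and $m$ and go to Step 1.

Figure 1: The hybrid method of [13].

The particular rules used in [13] to select $E_k$, $H_m$ and $h_m$ play no part in what follows.

## 3 Sinking Lid

For a fixed $\tau>0$, equations (4)–(6) of [13] update the lid by

$$
\mathcal U_{k+1}=
\begin{cases}
\mathcal U_k & \text{if } f(y_k)<f_k,\\
\max\left\{f_k,\ \tfrac12\big(\mathcal U_k+f(y_k)\big)-\tau\right\} & \text{if } f_k\le f(y_k)<\mathcal U_k,\\
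f_k & \text{otherwise.}
\end{cases} \tag{2}
$$

Call a move in Step 3 *uphill* if $f_{k+1}\ge f_k$. It is observed in [13] that such a move lowers the lid by at least $\tau$. We apply this observation to the whole run, rather than to consecutive moves.

**Proposition 2.** *Let $f$ be bounded below and put $D=f_0-\inf f$. In every run $f_k\le f_0$ for all $k$, there are at most $D/\tau$ uphill moves, and*

$$\sum_k\,[f_k-f_{k+1}]_+\le M:=D+D^2/\tau. \tag{3}$$

*Proof.* If $f_k\le\mathcal U_k$, then (2) gives $f_k\le\mathcal U_{k+1}\le\mathcal U_k$, and each of Steps 3–5 gives $f_{k+1}\le\mathcal U_{k+1}$. By induction the lid never rises, and $\inf f\le f_k\le\mathcal U_k\le f_0$.

An uphill move has $f_k\le f(y_k)<\mathcal U_{k+1}$. By (2) this forces

$$\mathcal U_{k+1}=\tfrac12\big(\mathcal U_k+f(y_k)\big)-\tau<\mathcal U_k-\tau,$$

so there are at most $D/\tau$ such moves. Each raises $f$ by at most $D$, and no other step raises $f$. Up to any iteration, the total descent equals the total ascent plus the net decrease. These are at most $D^2/\tau$ and $D$ respectively. □

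The proposition also holds for the downhill version in [13], where $\mathcal U_{k+1}=f_k$ and no uphill moves occur.

## 4 Localized Global Phase

CARTopt labels its stored points as low or high, and separates the two classes by a partition into boxes. It draws a batch of points from the union of the low boxes, updates its stored points, and repeats.

Number the batches $t=1,2,\dots$ consecutively through the whole run. Let $w_t$ be the point $z_m$ whose call draws batch $t$, let $\mathcal L_t$ be the region sampled, and let $Y_t$ be the first point of the batch. Let $\mathcal F_t$ be the history of the run just before $Y_t$ is drawn, or the entire history if there is no batch $t$. All rules of the algorithm are taken to be measurable. Thus $\mathcal F_t$ determines whether batch $t$ exists and, if so, determines $w_t$ and $\mathcal L_t$.

Only the following properties of CARTopt are used.

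**Assumption 3. (Sampling conditions).**

- **(S1)** *Given $\mathcal F_t$, the point $Y_t$ is uniformly distributed on $\mathcal L_t$. A call draws finite batches until one contains a point lower than $z_m$. It then returns either the first such point or the lowest. Finitely many calls may instead return a lower point without drawing a batch.*
- **(S2)** *There is a constant $r>0$ such that $B(w_t,r)\subseteq\mathcal L_t$ for all $t$.*
- **(S3)** *With probability one the volumes $|\mathcal L_t|$ are bounded. The bound may depend on the run.*

Condition (S1) describes the mechanics of a call. Condition (S2) makes precise the requirement in [13, Sections 1 and 6] that a neighborhood of $z_m$ be sampled, and that this neighborhood not shrink away. It is enforced by labeling $z_m$ low and making its box extend at least a fixed distance $\delta>0$ beyond it on every side, within the search region. This safeguard is CARTopt's minimum sub-region radius, as we recall it from [12, 14]. Those texts were not available to us, so we list (S2) as a hypothesis and use no result from them.

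### 4.1 Bound Constrained CARTopt

Here a call is confined to the cube

$$\Omega_m=\big\{x:\|H_m(x-z_m)\|_\infty\le\max\{3h_m/2,\,h_\Omega\}\big\},$$

where $h_\Omega>0$ is fixed. An initial batch, if one is needed, has $\mathcal L_t=\Omega_m$. Since $\Omega_m\supseteq B(z_m,h_\Omega)$, the safeguard gives (S2) with $r=\min\{\delta,h_\Omega\}$. Since $h_m\le h_0$,

$$|\mathcal L_t|\le\max\{3h_0,\,2h_\Omega\}^n. \tag{4}$$

So (S3) holds whether or not the iterates are bounded.

### 4.2 Unconstrained CARTopt

Here the safeguard gives (S2) with $r=\delta$. At the start of the run, extra points are drawn until $2N$ are stored, where $N$ is the batch size. We do not count these as batches. They affect only finitely many calls, as (S1) allows.

Each $\mathcal L_t$ is bounded, but [13] gives no bound which is uniform in $t$. The next proposition shows that (S3) holds if the samples are almost surely bounded, however the regions are constructed. This requirement is weaker than Assumption 5(a) of [13], which is made there for the smooth results.

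**Proposition 4.** *Let (S1) hold. With probability one, if $\{Y_t\}$ is bounded then so is $\{|\mathcal L_t|\}$.*

*Proof.* Fix $R,V>0$. Given the history at the first $t$ with $|\mathcal L_t|>V$, the probability that $Y_t\in B(0,R)$ is at most $|B(0,R)|/V$. This therefore bounds the probability that the volumes are unbounded while every $Y_t$ lies in $B(0,R)$. Let $V\to\infty$, and then take the union over integers $R$. □

## 5 Convergence

The assumption on the objective is that of [13, Theorem 9].

**Assumption 5.** *The function $f$ is bounded below and lower semi-continuous.*

With $r$ as in (S2), and for $f(z)$ finite, we measure the improvement available near $z$ by

$$g(z)=\int_{B(z,r)}[f(z)-f(y)]_+\,dy .$$

The integrand is zero wherever $f(y)=+\infty$. If $g(z)=0$, then $f\ge f(z)$ almost everywhere on $B(z,r)$, and so $z$ is an essential local minimizer.

**Theorem 6.** *Let Assumptions 3 and 5 hold. With probability one, exactly one of the following occurs:*

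*(a) $\{z_m\}$ is infinite, and all of its cluster points are essential local minimizers of $f$;*

*(b) $\{z_m\}$ and $\{x_k\}$ are finite, and the last $z_m$ is an essential local minimizer of $f$;*

*(c) $\{z_m\}$ is finite, while $\{x_k\}$ is infinite and unbounded.*

*Proof.* The cases are mutually exclusive. Suppose first that $\{z_m\}$ is finite and $\{x_k\}$ is infinite. The run then ends by repeating Steps 1–4 forever on one grid. Two restarts cannot be consecutive, so there are infinitely many moves. By Proposition 2, from some point on every move strictly lowers $f$. Hence infinitely many distinct points of the grid are visited, which gives (c).

In every other run there are either infinitely many calls or one call that never returns. Either way, (S1) gives infinitely many batches, and each point named in (a) or (b) is a cluster point of $\{w_t\}$. It remains to show that, with probability one, $g$ vanishes at every cluster point of $\{w_t\}$.

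Put $G_t=[f(w_t)-f(Y_t)]_+$, with all terms for nonexistent batches read as zero. If $G_t>0$, then batch $t$ ends its call, and that call lowers $f$ by at least $G_t$. Hence $\sum_tG_t\le M$ by (3). By (S1) and (S2),

$$\mathbb E[G_t\mid\mathcal F_t]=\frac1{|\mathcal L_t|}\int_{\mathcal L_t}[f(w_t)-f(y)]_+\,dy\ \ge\ \frac{g(w_t)}{|\mathcal L_t|}.$$

Taking expectations and summing these non-negative terms gives

$$\mathbb E\sum_t\frac{g(w_t)}{|\mathcal L_t|}\le M. \tag{5}$$

The sum is therefore finite with probability one. By (S3), $g(w_t)\to0$ in almost every run with infinitely many batches.

Fix such a run, and let $w_{t_j}\to z_*$ be any convergent subsequence. Lower semi-continuity gives $f(z_*)\le\liminf_j f(w_{t_j})\le f_0<\infty$. Also, each $y\in B(z_*,r)$ lies in $B(w_{t_j},r)$ for all large $j$. These two facts and Fatou's lemma yield

$$g(z_*)\le\int_{\mathbb R^n}\liminf_{j\to\infty}\Big(\mathbf 1_{B(w_{t_j},r)}(y)\,[f(w_{t_j})-f(y)]_+\Big)dy\le\liminf_{j\to\infty}g(w_{t_j})=0 .$$

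Thus $z_*$ is an essential local minimizer of $f$. □

**Corollary 7.** *Let Assumption 5, (S1) and (S2) hold. The conclusion of Theorem 6 holds for the hybrid method with bound constrained CARTopt. It holds with unconstrained CARTopt if the points drawn by CARTopt are almost surely bounded.*

*Proof.* Condition (S3) follows from (4) in the first case and from Proposition 4 in the second. □

## 6 Discussion

The proof gives slightly more than was asked. Each point in (a) or (b) is essentially minimal on a ball of the same radius $r$. Also, if $|\mathcal L_t|\le V$ for a constant $V$, as in (4), then (5) shows that the expected number of batches with $g(w_t)\ge\epsilon$ is at most $MV/\epsilon$.

Exact uniformity in (S1) is not important. Suppose an implementation chooses among at most $J$ overlapping boxes in proportion to their volumes, and samples the chosen box uniformly. The density on $\mathcal L_t$ then lies between $1/(J|\mathcal L_t|)$ and $J/|\mathcal L_t|$. The only effect is a factor $J$ in (5) and in the proof of Proposition 4.

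On the other hand, neither (S2) nor (S3) can be deleted.

**Example 8.** Let $n=1$, let each batch consist of $N$ uniform points, and put $a=1/(4N)$. The function

$$f(x)=\begin{cases}-x&\text{if }0\le x\le a,\\ e^{-|x|}&\text{otherwise}\end{cases}$$

satisfies Assumption 5. Take $x_0=0$ and $h_0=1$. Since $f(\pm1)>f(0)$, CARTopt is called at $z_0=0$, which is not an essential local minimizer. The call returns only if a sample falls in $(0,a]$.

First let $\mathcal L_t=[-1,\,a2^{-t}]$. These regions are neighborhoods of $z_0$ with volumes between $1$ and $2$, so only (S2) fails. The probability that the call returns is at most $\sum_{t\ge1} Na2^{-t}=1/4$.

Next let each $\mathcal L_t$ be a bounded region which contains $B(0,r)$ and has $|\mathcal L_t|\ge2^t$, so only (S3) fails. The same bound of $1/4$ applies to the batches. The at most $2N$ initial points of Section 4.2, which [13] draws from $[-3/2,3/2]$, add at most $2Na/3=1/6$.

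In both cases the conclusion of Theorem 6 fails with probability greater than $1/2$.

The second case is consistent with the description of unconstrained CARTopt in [13]. Until $(0,a]$ is hit, the two lowest stored points are $0$ and the one farthest from $0$. If both are labeled low, the partition has an unbounded low box, and [13] does not say where that box is cut off. Cutting it to length at least $2^t$ gives the regions above. We make no claim about the particular cut-off rule of [14] on runs whose samples are unbounded.

## 7 Conclusion

The nonsmooth convergence theorem for the Hooke and Jeeves—CARTopt method follows from a bound on total descent, one conditional expectation, and Fatou's lemma. The objective need only be lower semi-continuous and bounded below. The partition enters only through the regions sampled, which must contain a ball of fixed radius about the iterate and have bounded volume. Neither of these two conditions can be omitted.
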